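# Approximate Linearization of Law-Invariant Coherent Risk Measures by a Hierarchical Bidual Representation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bidual representations turn the conditional value at risk (CVaR) and the expectiles into linear programs with $O(n)$ inequalities on $n$ scenarios. This paper shows that, for equally likely scenarios, every law-invariant coherent risk measure has a linear program of that size if its excess over the mean may be overestimated by a fixed factor greater than 4. For a factor $1+\varepsilon$, with $\varepsilon$ small and $n\ge1/\varepsilon$, the worst-case size is $n^{\Theta(1/\sqrt\varepsilon)}$ over all these risk measures, and $\Theta(n\log(1/\varepsilon))$ over the spectral ones. The main instrument is a single linear system that bounds CVaR at all confidence levels with a small relative error and can be made exact at any one of them. The upper bounds extend to unequal probabilities, with a dependence on the smallest probability that cannot be avoided in general. The same system linearizes exactly, in size $O(n)$ for equally likely scenarios, a risk measure that has no bidual representation with finitely many thresholds.

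**Keywords:** CVaR and expectiles; bidual representation; risk optimization; extended formulation; scenario reduction

**JEL Classification:** C02; C61; G22

## 1. Introduction

The practical success of a risk measure depends heavily on how easily it can be optimized. Rockafellar and Uryasev (2000) linearized the conditional value at risk (CVaR) with one threshold and one shortfall variable per scenario. Balbás et al. (2023) obtained the same structure for expectiles by dualizing their dual representation, and they proposed this bidual representation as a general methodology. Further families are studied in Mansini et al. (2003) and Eichhorn and Römisch (2005). These results concern particular families, whereas a general law-invariant coherent risk measure involves infinitely many CVaRs (Kusuoka 2001).

This paper asks how much of the whole class can be linearized at a cost proportional to the number $n$ of scenarios. For equally likely scenarios the answer is all of it, up to a constant factor in the risk loading. The worst-case cost of a factor close to one is determined as well.

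Section 2 fixes the notation. Section 3 presents the main instrument, Theorem 1, which controls CVaR at every confidence level with $O(\log(2/\varepsilon))$ inequalities per scenario, where $\varepsilon$ is the relative error. Unequal probabilities add a term that is polynomial in $1/\varepsilon$ and in the logarithm of the smallest probability. Theorem 2 deduces that one linear system reduces the scenarios to logarithmically many for all the risk measures at once.

The construction draws on three known ideas: the linear relaxation of sorting networks (Goemans 2015), the merging of quantile summaries (Munro and Paterson 1980; Agarwal et al. 2013), and the tree with increasing accuracy by which Ben-Tal and Nemirovski (2001) approximated the Euclidean norm.

Section 4 contains the main result, Theorem 3. With equal probabilities, every law-invariant coherent risk measure has a linear program of size $O(n)$ within any fixed factor greater than 4, and one of size $n^{O(1/\sqrt\varepsilon)}$ within a factor $1+\varepsilon$. The closest earlier results seem to be those of Andoni et al. (2017) and Chakrabarty and Swamy (2019). They approximate an arbitrary symmetric norm by a maximum of polynomially many ordered norms, and that idea is also used here. Their exponents are of order $1/\varepsilon$, up to logarithms. Moreover, the usual linearization of their norms takes about $\log n$ thresholds, and hence about $n\log n$ inequalities, even for a constant factor.

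Section 5 proves that the orders $\log(1/\varepsilon)$ and $1/\sqrt\varepsilon$ are optimal, with no restriction on the form of the linear program. Section 6 shows that exact linearization in linear size does not require a finite bidual representation. Section 7 discusses the limitations and concludes.

## 2. Dual and Bidual Representations

### 2.1. CVaR and Law-Invariant Risk Measures

Consider $n\ge2$ scenarios with probabilities $p_1,\dots,p_n>0$, and put $p_*=\min_ip_i$. A vector $x\in\mathbb R^n$ represents a random loss.¹ For $\alpha\in[0,1]$, define

$$L_x(\alpha)=\max\Big\{\sum_iq_ix_i;\ 0\le q_i\le p_i,\ \sum_iq_i=\alpha\Big\}.$$

Then $CVaR_{1-\alpha}(x)=L_x(\alpha)/\alpha$ for $\alpha>0$, and $CVaR_1(x)=\max_ix_i$. Linear programming duality gives the bidual representation of CVaR and its converse,

$$L_x(\alpha)=\min_{\lambda\in\mathbb R}\{\alpha\lambda+\mathbb E(x-\lambda)^+\},\qquad \mathbb E(x-\lambda)^+=\max_{0\le\alpha\le1}\{L_x(\alpha)-\alpha\lambda\}.\tag{1}$$

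The *profile* of $x$ is

$$F_x(\alpha)=L_x(\alpha)-\alpha\mathbb E(x)=\min_\lambda\{(1-\alpha)\mathbb E(x-\lambda)^++\alpha\mathbb E(\lambda-x)^+\},\tag{2}$$

where $\lambda$ may be restricted to the values of $x$. The profile is concave and non-negative, vanishes at $0$ and $1$, and is affine on $[0,p_*]$ and on $[1-p_*,1]$. It is additive for co-monotonic losses, and $F_x(\alpha)=F_{-x}(1-\alpha)$. Concavity yields

$$F_x(\alpha)\le\max\Big\{\frac\alpha\beta,\frac{1-\alpha}{1-\beta}\Big\}F_x(\beta),\qquad0<\beta<1.\tag{3}$$

Throughout, a *risk measure* is a law-invariant functional $\rho$ on the bounded random variables of a standard atomless probability space that is coherent in the sense of Artzner et al. (1999). It acts on $x\in\mathbb R^n$ through the distribution of $x$. By Kusuoka (2001) and Jouini et al. (2006), there is a set $\mathcal M$ of probability measures on $[0,1]$ such that

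$$\rho(x)=\sup_{\mu\in\mathcal M}\int CVaR_{1-\alpha}(x)\,d\mu(\alpha).\tag{4}$$

If $\mathcal M$ can be taken to be a singleton, then $\rho$ is *spectral* (Acerbi 2002). Since $F_x$ is affine on the two end intervals, (4) may be rewritten as

$$\rho(x)=\mathbb E(x)+\sup_{\nu\in\mathcal N}\int F_x\,d\nu,\qquad x\in\mathbb R^n,\tag{5}$$

where $\mathcal N$ is a set of non-negative measures on $[p_*,1-p_*]$ with mass at most $1/p_*$.

### 2.2. Linearizations

A *system* is a finite set of linear equations and inequalities, possibly with auxiliary variables. Its *size* is the number of inequalities.²

**Definition 1.** *Consider a system involving $x\in\mathbb R^n$ and $\tau\in\mathbb R$, and let $\tilde\rho(x)$ be the least feasible $\tau$ for a given $x$. The system is a $D$-linearization of $\rho$ if*

$$\rho(x)\le\tilde\rho(x)\le\mathbb E(x)+D\big(\rho(x)-\mathbb E(x)\big)$$

*for every $x\in\mathbb R^n$. It is exact if $D=1$.*

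The error is thus conservative and relative to the risk loading. A linearization can replace the risk in an objective function or in a constraint, as in Theorems 6 and 7 of Balbás et al. (2023).

**Lemma 1** (Ajtai et al. 1983; Goemans 2015)**.** *For every $b\ge1$ there is a system of size $O(b\log2b)$ involving $y,u\in\mathbb R^b$ with two properties. In every solution, $u_1+\dots+u_k$ is at least the sum of the $k$ largest entries of $y$, for each $k$. For every $y$, there is a solution in which $u$ is the decreasing rearrangement of $y$.*

**Proof.** Take a sorting network with $O(b\log2b)$ comparators. For a comparator with inputs $v,v'$ and outputs $z,z'$, impose $z+z'=v+v'$, $z\ge v$ and $z\ge v'$. Require the final outputs $u$ to be non-increasing. The true run of the network is feasible. In any solution, $(v,v')$ is a convex combination of $(z,z')$ and $(z',z)$, so no comparator decreases the sum of the $k$ largest entries. □

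## 3. Hierarchical Bidual Representation

For $\varepsilon\in(0,1]$, put

$$\sigma(\varepsilon)=\begin{cases}n\log(2/\varepsilon),&\text{if the probabilities are equal,}\\ n\log(2/\varepsilon)+\big(\varepsilon^{-1}\log(2/p_*)\big)^6,&\text{otherwise.}\end{cases}$$

Implicit constants are absolute unless otherwise stated.

Let us start with a non-negative vector $y$. For a set $I$ of scenarios and $\alpha\ge0$, define

$$L_I(\alpha)=\max\Big\{\sum_{i\in I}q_iy_i;\ 0\le q_i\le p_i,\ \sum_{i\in I}q_i\le\alpha\Big\}.$$

This function is concave and non-decreasing, and $L_I(0)=0$. It has two elementary upper bounds,

$$K_I(\alpha)=\sum_{i\in I}p_iy_i\quad\text{(type 1)},\qquad K_I(\alpha)=\alpha\max_{i\in I}y_i\quad\text{(type 2)}.$$

Fix one of the types. A *$\gamma$-summary* of $I$ is a system involving $y\ge0$, together with linear forms $V_\alpha$ in its variables, such that:

- (S0) $V_\alpha$ is piecewise affine in $\alpha\ge0$, with finitely many pieces and possibly with jumps.
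- (S1) Every solution satisfies $V_\alpha\ge L_I(\alpha)$ for all $\alpha$.
- (S2) For every $y\ge0$, some solution satisfies $V_\alpha\le\min\{e^\gamma L_I(\alpha),K_I(\alpha)\}$ for all $\alpha$.

**Lemma 2.** *For each type and each $\varepsilon\in(0,1]$, the set of all the scenarios has an $(\varepsilon/2)$-summary of size $O(\sigma(\varepsilon))$.*

**Proof.** *Step 1: From a grid to all the levels.* A grid of mesh $\eta$ for $I$ is a sequence

$$\min_{i\in I}p_i=\beta_0<\dots<\beta_h=\sum_{i\in I}p_i$$

with $\beta_{j+1}\le e^\eta\beta_j$ and $h\le1+\eta^{-1}\log(\beta_h/\beta_0)$. Suppose that the linear forms $v_0,\dots,v_h$ satisfy (S1) and (S2) at the grid points. Define $V_\alpha=\alpha v_0/\beta_0$ for $\alpha\le\beta_0$, and $V_\alpha=v_h$ for $\alpha\ge\beta_h$. In between, define

$$V_\alpha=v_{j+1}\ \text{ on }(\beta_j,\beta_{j+1}]\ \text{ (type 1)},\qquad V_\alpha=\frac\alpha{\beta_j}v_j\ \text{ on }[\beta_j,\beta_{j+1})\ \text{ (type 2)}.$$

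The function $L_I$ is linear up to $\beta_0$ and constant from $\beta_h$ on. Moreover, $L_I(\alpha)$ does not decrease and $L_I(\alpha)/\alpha$ does not increase. Hence (S1) holds everywhere, and the first bound in (S2) holds with $\gamma+\eta$ in place of $\gamma$. The rule of type 1 preserves a non-negative constant upper bound, and the rule of type 2 preserves a non-negative upper bound proportional to $\alpha$. We thus obtain a $(\gamma+\eta)$-summary without new inequalities.

*Step 2: Merging.* Suppose that two disjoint sets $I'$ and $I''$ have $\gamma$-summaries $V'$ and $V''$, obtained from grids with $H'$ and $H''$ points. For $I=I'\cup I''$ and $0\le a\le\alpha$,

$$L_I(\alpha)=\max_{0\le a\le\alpha}\{L_{I'}(a)+L_{I''}(\alpha-a)\},\qquad K_{I'}(a)+K_{I''}(\alpha-a)\le K_I(\alpha).\tag{6}$$

Take a grid of mesh $\eta$ for $I$, with $H$ points. Introduce variables $v_j$ subject to

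$$v_j\ge V'_a+V''_{\beta_j-a}\quad\text{for all }a\in[0,\beta_j].$$

The right-hand side has $O(H'+H'')$ affine pieces in $a$. It suffices to impose the inequality for its values and one-sided limits at the endpoints of the pieces, so $O(H(H'+H''))$ inequalities are added in total.

By (6), (S1) holds at the grid points. So does (S2), on choosing the solutions given by (S2) for $I'$ and $I''$ and the least feasible $v_j$. Step 1 then provides a $(\gamma+\eta)$-summary of $I$.

*Step 3: Small blocks.* Put $\delta=\varepsilon/8$. Suppose that the probabilities in $I$ lie in $[w,e^\delta w]$. Let $\hat L$ be defined like $L_I$ after the following change of data. For type 1, give every scenario the weight $w$ and the value $p_iy_i/w$. For type 2, give it the weight $e^\delta w$ and the value $y_i$. In both cases,

$$L_I\le\hat L\le\min\{e^\delta L_I,K_I\}.\tag{7}$$

Indeed, for type 1, $\hat L(\alpha)$ is the maximum of $\sum\theta_ip_iy_i$ subject to $0\le\theta_i\le1$ and $w\sum\theta_i\le\alpha$. It therefore lies between $L_I(\alpha)$ and $L_I(e^\delta\alpha)\le e^\delta L_I(\alpha)$. For type 2, the feasible set of vectors $q$ is enlarged, and multiplication by $e^{-\delta}$ maps it into the original one. The bound by $K_I$ is immediate in both cases.

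The new weights are equal, so $\hat L(\alpha)$ is a non-negative combination of sums of largest entries. Apply Lemma 1 to the new values, and replace those sums with the partial sums of $u$. By (7) and Step 1 with mesh $\delta$, this gives a $2\delta$-summary of size $O(|I|\log2|I|)$.

*Step 4: Assembly.* Divide the scenarios into $J\le1+\delta^{-1}\log(1/p_*)$ classes, such that the probabilities within a class differ by a factor of at most $e^\delta$. Put $b=\lceil\delta^{-3}\rceil$. Split each class into blocks of $b$ scenarios, the last block being possibly smaller. Step 3 summarizes all the blocks with $O(n\log(2/\varepsilon))$ inequalities.

Within each class, merge consecutive sets in pairs, in rounds $\ell=1,2,\dots$, using the mesh $\delta/(\ell+1)^2$ in round $\ell$. An unpaired last set passes unchanged to the next round. A set created in round $\ell$ has at most $2^\ell b$ scenarios, so its grid has $O\big((\ell+1)^3\delta^{-1}\log(1/\delta)\big)$ points. The first set of each pair has exactly $2^{\ell-1}b$ scenarios. Therefore, all these merges together add

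$$O\Big(\sum_{\ell\ge1}\frac n{2^{\ell-1}b}(\ell+1)^6\delta^{-2}\log^2(1/\delta)\Big)=O(n)$$

inequalities. Since $\sum_{\ell\ge1}(\ell+1)^{-2}<1$, every class now has a $3\delta$-summary. This ends the proof for equal probabilities, where one class suffices.

In general, merge the classes one after another with mesh $\delta/J$. The result is a $4\delta$-summary. If $\Lambda=\delta^{-1}\log(2/p_*)$, there are $O(\Lambda)$ such merges, the new grids have $O(\Lambda^2)$ points, and the grids of the classes have $O(\Lambda^3)$ points. They add $O(\Lambda^6)$ inequalities. □

**Theorem 1** (Hierarchical bidual representation)**.** *For every $\varepsilon\in(0,1]$, there is a system of size $O(\sigma(\varepsilon))$ involving $x\in\mathbb R^n$, with linear forms $\Phi_\alpha$ that are piecewise affine in $\alpha\in[0,1]$, such that:*

*(a) Every solution satisfies $\Phi_\alpha\ge F_x(\alpha)$ for all $\alpha$.*

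*(b) For every $x\in\mathbb R^n$ and every $\lambda\in\mathbb R$, some solution satisfies, for all $\alpha$,*

$$\Phi_\alpha\le\min\big\{(1+\varepsilon)F_x(\alpha),\ (1-\alpha)\mathbb E(x-\lambda)^++\alpha\mathbb E(\lambda-x)^+\big\}.\tag{8}$$

**Proof.** It is enough to treat $\alpha\le1/2$. Since $F_x(\alpha)=F_{-x}(1-\alpha)$, a second copy of the system, applied to $-x$ and $-\lambda$, covers the other levels.

Introduce $t\in\mathbb R$ and $y^1,y^2\ge0$ with $x\le t+y^1+y^2$. By Lemma 2, take $(\varepsilon/4)$-summaries $V^1$ of type 1 for $y^1$ and $V^2$ of type 2 for $y^2$. Define

$$\Phi_\alpha=\alpha t+V^1_\alpha+V^2_\alpha-\alpha\mathbb E(x).$$

Assertion (a) holds because $L_x(\alpha)\le\alpha t+L_{y^1}(\alpha)+L_{y^2}(\alpha)$.

To prove (b), let $t$ be a median of $x$, and take

$$\lambda_1=\max\{\lambda,t\},\quad y=(x-t)^+,\quad y^1=(x-\lambda_1)^+,\quad y^2=\min\{y,\lambda_1-t\}.$$

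Use the solutions given by (S2). The vectors $y^1$ and $y^2$ are co-monotonic with sum $y$, and $e^{\varepsilon/4}\le1+\varepsilon/2$. Hence $V^1_\alpha+V^2_\alpha\le(1+\varepsilon/2)L_y(\alpha)$.

Since $\mathbb P(x\ge t)\ge1/2$, one has $L_x(\alpha)=\alpha t+L_y(\alpha)$. Since $\mathbb P(y>0)\le1/2$, concavity gives $L_y(\alpha)\ge2\alpha\mathbb E(y)$. Therefore,

$$F_x(\alpha)\ge L_y(\alpha)-\alpha\mathbb E(y)\ge\tfrac12L_y(\alpha),$$

and $\Phi_\alpha\le F_x(\alpha)+\frac\varepsilon2L_y(\alpha)\le(1+\varepsilon)F_x(\alpha)$.

The bounds of types 1 and 2 give

$$\alpha t+V^1_\alpha+V^2_\alpha\le\alpha\lambda_1+\mathbb E(x-\lambda_1)^+\le\alpha\lambda+\mathbb E(x-\lambda)^+.$$

The last inequality holds because $\alpha s+\mathbb E(x-s)^+$ has right derivative $\alpha-\mathbb P(x>s)\le0$ for $s<t$. Subtracting $\alpha\mathbb E(x)$ yields the second bound in (8). □

**Remark 1.** If $\lambda$ attains the minimum in (2) at some level $\alpha$, then (8) gives $\Phi_\alpha=F_x(\alpha)$. This exact level may depend on $x$, although the system does not. If $\lambda$ is the expectile risk of $x$, the second bound in (8) is the hyperbolic CVaR bound in Corollary 8 of Balbás et al. (2023).

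**Theorem 2** (Universal scenario reduction)**.** *For every $\varepsilon\in(0,1]$, there are a probability space with $m=O(\varepsilon^{-1}\log(2/p_*))$ scenarios and a system of size $O(\sigma(\varepsilon)+m)$, involving $x\in\mathbb R^n$ and a loss $\hat x$ on the new space, such that:*

*(a) In every solution, $\mathbb E(\hat x)=\mathbb E(x)$, and $\rho(\hat x)\ge\rho(x)$ for every risk measure $\rho$.*

*(b) For every $x$, some solution satisfies $\rho(\hat x)\le\rho(x)+\varepsilon(\rho(x)-\mathbb E(x))$ for every risk measure $\rho$.*

**Proof.** Put $\delta=\varepsilon/3$. Choose $0=\alpha_0<\alpha_1<\dots<\alpha_m=1$ with $\alpha_1=p_*$ and $\alpha_{m-1}=1-p_*$, such that the odds $\alpha/(1-\alpha)$ of consecutive interior points differ by a factor of at most $1+\delta$. The new probabilities are $\alpha_j-\alpha_{j-1}$. To the system of Theorem 1 for $\delta$, add

$$\hat x_1\ge\dots\ge\hat x_m,\qquad\mathbb E(\hat x)=\mathbb E(x),\qquad F_{\hat x}(\alpha_j)\ge(1+\delta)\Phi_{\alpha_j}\quad(0<j<m).$$

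These constraints are linear because $\hat x$ is ordered, and $F_{\hat x}$ is affine between consecutive points. By (3), $F_{\hat x}\ge F_x$ on $[p_*,1-p_*]$. Both profiles are affine on the two remaining intervals, so $F_{\hat x}\ge F_x$ everywhere. Thus (a) follows from (4).

For (b), let $\bar x_j$ be the slope of the chord of $L_x$ over $[\alpha_{j-1},\alpha_j]$. Then $F_{\bar x}\le F_x$, with equality at every $\alpha_j$. By Theorem 1(b), the vector $\hat x=\mathbb E(x)+(1+\delta)^2(\bar x-\mathbb E(x))$ is feasible. Its profile is at most $(1+\varepsilon)F_x$, and (4) applies again. □

**Corollary 1.** *Let $\varepsilon\in(0,1]$.*

*(a) Every spectral risk measure has a $(1+\varepsilon)$-linearization of size $O(\sigma(\varepsilon))$.*

*(b) Suppose that $\rho$ has $(1+\eta)$-linearizations of size at most $(m/\eta)^A$ on every space with $m\ge2$ scenarios, for all $\eta\in(0,1]$. Then it has a $(1+\varepsilon)$-linearization of size*

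$$O(n\log(2/\varepsilon))+\big(\varepsilon^{-1}\log(2/p_*)\big)^{A'},$$

*where $A'$ depends only on $A$.*

**Proof.** (a) In (5) one can take $\mathcal N=\{\nu\}$. Add the inequality $\tau\ge\mathbb E(x)+\int\Phi_\alpha\,d\nu$ to the system of Theorem 1.

(b) Apply Theorem 2 with $\varepsilon/3$, and linearize $\rho(\hat x)$ with $\eta=\varepsilon/3$. □

## 4. Linearizing an Arbitrary Risk Measure

For a general risk measure, it remains to replace the supremum in (5) with a short maximum.

For $T\ge1$, let $\mathcal F_T$ be the class of functions on $[1,T]$ that are minima of finitely many functions $a+bt$ with $a,b\ge0$ and $a+b>0$. A *$D$-list* is a finite set of non-negative bounded Borel functions such that every $f\in\mathcal F_T$ satisfies $f\le\kappa H\le Df$ for some member $H$ and some $\kappa>0$.

**Lemma 3.** *Let $\delta\in(0,1]$.*

*(a) For every $R>1$, there is a $(1+\delta)R$-list with at most $4(T/\delta^2)^{1/\log_2R}$ members.*

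*(b) There is a $(1+\delta)$-list with at most $(2T)^{O(1/\sqrt\delta)}$ members.*

**Proof.** (a) Replace each pair $(a,b)$ defining $f$ with

$$a'=\max\{a,\delta b\},\qquad b'=\max\{b,\delta a/T\}.$$

Then $a+bt\le a'+b't\le(1+\delta)(a+bt)$ on $[1,T]$, and $\delta\le a'/b'\le T/\delta$. Round $a'$ and $b'$ up to integer powers $R^i$ and $R^j$. The difference $i-j$ lies in a fixed interval $\mathcal D$ of at most $\log_R(T/\delta^2)+3$ integers.

Let $U\subset\mathbb Z^2$ consist of the points that dominate one of these pairs $(i,j)$ in both coordinates. Put

$$i(d)=\min\{i;\ (i,i-d)\in U\},\qquad H(t)=\min_{d\in\mathcal D}\big(R^{i(d)}+R^{i(d)-d}\,t\big).$$

Every line in this minimum lies above $f$, and every rounded line lies above $H$. Hence $f\le H\le(1+\delta)Rf$. Since $U$ is closed upwards, $i(d+1)-i(d)\in\{0,1\}$. These increments determine $H$ up to a positive factor, so at most $2^{|\mathcal D|-1}$ functions are needed.

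(b) We use the theorem of Bronshtein (1976): the concave functions on $[1,2]$ with values in $[0,2]$ and Lipschitz constant at most one have an $\eta$-net, in the uniform norm, of cardinality $\exp(O(\eta^{-1/2}))$.

Extend $f$ to $t\ge1$ by the same formula, and normalize it so that $f(1)=1$. Let $r_j$ be the least power of 2 with $r_j\ge f(2^j)$. Then $r_{j+1}/r_j\in\{1,2\}$. The function $s\mapsto f(2^js)/r_j$ belongs to Bronshtein's class and is at least $1/2$. Approximating it within $\delta/4$ and adding $\delta/4$ gives an upper estimate within a factor $1+\delta$. There are $O(\log2T)$ intervals $[2^j,2^{j+1})$ to consider, with $\exp(O(\delta^{-1/2}))$ choices for each. □

**Theorem 3.** *Let $\rho$ be any risk measure, and let $\varepsilon\in(0,1]$.*

*(a) For every $R>1$, $\rho$ has a $(1+\varepsilon)R$-linearization of size*

$$O(\sigma(\varepsilon))+4\Big(\frac7{\varepsilon p_*}\Big)^{2/\log_2R}.$$

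*(b) For equal probabilities, $\rho$ has a $4(1+\varepsilon)$-linearization of size $O(n/\varepsilon)$. More generally, if $p_*\ge n^{-A}$ and $D>4^A$, it has a $D$-linearization of size at most $Cn$, where $C$ depends only on $A$ and $D$.*

*(c) $\rho$ has a $(1+\varepsilon)$-linearization of size $p_*^{-O(1/\sqrt\varepsilon)}$.*

**Proof.** Put $\delta=\varepsilon/7$, so that $(1+\delta)^3\le1+\varepsilon$, and put $T=p_*^{-2}$. For $\alpha\in[p_*,1-p_*]$, the number $t=\alpha/(p_*(1-\alpha))$ lies in $[1,T]$. By (2),

$$F_x(\alpha)=(1-\alpha)\min_\lambda\{\mathbb E(x-\lambda)^++p_*t\,\mathbb E(\lambda-x)^+\}.$$

If $x$ is not constant, this minimum belongs to $\mathcal F_T$ as a function of $t$. Thus a $D_0$-list provides an equally large set $\mathcal H$ of functions of $\alpha$ with the following property: every non-constant $x$ satisfies $F_x\le\kappa H\le D_0F_x$ on $[p_*,1-p_*]$ for some $H\in\mathcal H$ and $\kappa>0$.

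Write $\Psi(H)=\sup_{\nu\in\mathcal N}\int H\,d\nu$, with $\mathcal N$ as in (5). For each $H\in\mathcal H$, choose $\nu_H\in\mathcal N$ with $\Psi(H)\le(1+\delta)\int H\,d\nu_H$. To the system of Theorem 1 for $\delta$, add the $|\mathcal H|$ inequalities

$$\tau\ge\mathbb E(x)+(1+\delta)D_0\int\Phi_\alpha\,d\nu_H(\alpha),\qquad H\in\mathcal H.$$

In any solution with $x$ non-constant, the corresponding $H$ and $\kappa$ give

$$\rho(x)-\mathbb E(x)=\Psi(F_x)\le\kappa\Psi(H)\le(1+\delta)D_0\int F_x\,d\nu_H\le\tau-\mathbb E(x).$$

For constant $x$, the inequality $\tau\ge\rho(x)$ follows from $\Phi_\alpha\ge0$. Conversely, by Theorem 1(b), the value $\tau=\mathbb E(x)+(1+\delta)^2D_0\Psi(F_x)$ is feasible for every $x$. The system is therefore a $(1+\delta)^2D_0$-linearization.

Lemma 3(a) gives (a), and the choices $R=4$ and $R=4^A$ give (b). Lemma 3(b) gives (c), because $2\le n\le1/p_*$ implies $\sigma(\varepsilon)\le p_*^{-O(1/\sqrt\varepsilon)}$. □

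The same argument applies to norms, where there is only one tail to describe.

**Corollary 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes, and let $\varepsilon\in(0,1]$. There is a system of size $O(n/\varepsilon^2)$ whose least feasible $\tau$ lies between $\|x\|$ and $2(1+\varepsilon)\|x\|$ for every $x$.*

**Proof.** Take equal probabilities. The rearrangement inequality and summation by parts, applied to the dual ball, express $\|x\|$ as a supremum of non-negative combinations of the numbers $L_{|x|}(k/n)$, $1\le k\le n$. By (1), $t\mapsto L_{|x|}(t/n)$ belongs to $\mathcal F_n$ when $x\ne0$. Impose $y\ge x$ and $y\ge-x$. Then repeat the last proof with a summary of $y$ from Lemma 2 in place of $\Phi$, and with $T=n$ and $R=2$. □

## 5. Optimality of the Bounds

Let us first show that the cost per scenario cannot be improved. Consider the Gini risk measure $\rho_G(x)=\mathbb E\max\{x,x'\}$, where $x'$ is an independent copy of $x$. It is spectral. The proof uses the face-counting argument of Ben-Tal and Nemirovski (2001) and Goemans (2015).

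**Theorem 4.** *For equal probabilities and $\varepsilon\in(0,1]$, every $(1+\varepsilon)$-linearization of $\rho_G$ has size at least*

$$n\log_2\frac1{6(\sqrt\varepsilon+1/n)}.$$

**Proof.** Let $W$ be the set of the $n!$ rearrangements of the vector with entries $i-(n+1)/2$. They have a common Euclidean norm $\omega$, with $\omega^2\le n^3/12$, and

$$G(x):=\frac{n^2}2\big(\rho_G(x)-\mathbb E(x)\big)=\max_{w\in W}\langle w,x\rangle.$$

A polyhedron with $r$ inequalities has at most $2^r$ non-empty faces, and so does each of its projections. Hence, for a linearization of size $r$, the function $\frac{n^2}2(\tilde\rho-\mathbb E)$ is a maximum of at most $2^r$ affine functions. Let $Z$ be the set of their gradients. Since $G$ is positively homogeneous,

$$G(x)\le\max_{z\in Z}\langle z,x\rangle\le(1+\varepsilon)G(x).$$

Taking $x=z$ shows that $\|z\|_2\le(1+\varepsilon)\omega$ for all $z\in Z$. Taking $x=w\in W$ gives some $z\in Z$ with $\langle z,w\rangle\ge\omega^2$. For this $z$,

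$$\|z-w\|_2^2\le3\varepsilon\omega^2\le\varepsilon n^3/4.$$

The unit cubes centered at the points of $W$ have disjoint interiors. They are covered by $|Z|$ balls of radius $\frac{\sqrt n}2(n\sqrt\varepsilon+1)$. A ball of radius $s$ has volume at most $(s\sqrt{2\pi e/n})^n$. Thus

$$(n/e)^n\le n!\le2^r\big(2.1\,(n\sqrt\varepsilon+1)\big)^n,$$

and the result follows from $2.1e<6$. □

The next lemma shows that there are more risk measures than small linear programs. Rothvoß (2013) used a counting argument of this kind for 0/1 polytopes.

We use Warren's theorem in the following weak form (Warren 1968; Alon 1995): $s$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8eds)^v$ sign vectors in $\{-,0,+\}^s$.

**Lemma 4.** *Let $\delta>0$, let $q\ge3$ and $l\ge1$ be integers, and put $m=ql$. Suppose that there are events $A_1\subset\dots\subset A_m$ whose probabilities $\alpha_j>0$ satisfy $\alpha_{j+1}\ge e^{2\delta}\alpha_j$ and $e^\delta\alpha_m\le1$. Put*

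$$\theta=\frac2q+\frac{1-2/q}{\cosh(\delta/2)}.$$

*If $1\le D<1/\theta$, then there is a risk measure all of whose $D$-linearizations have size at least $c\exp(l/(3q^2))-m$, where $c>0$ is absolute.*

**Proof.** Split $\{1,\dots,m\}$ into $l$ groups of $q$ indices, and form a random set by choosing one index uniformly from each group. By Hoeffding's inequality, two independent sets share more than $2l/q$ indices with probability at most $\exp(-2l/q^2)$. Hence there is a family $\mathcal S$ of $N=\lfloor\exp(l/q^2)\rfloor$ sets, each with $l$ elements, whose pairwise intersections have at most $2l/q$ elements.

For $S\in\mathcal S$, obtain $g_S$ from $\alpha\mapsto\sqrt\alpha$ by substituting its chord on $[e^{-\delta}\alpha_j,e^\delta\alpha_j]$ for each $j\notin S$. This is a concave distortion function, with

$$g_S(\alpha_j)=\sqrt{\alpha_j}\quad(j\in S),\qquad g_S(\alpha_j)=\frac{\sqrt{\alpha_j}}{\cosh(\delta/2)}\quad(j\notin S).$$

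The associated spectral risk measure $\rho_S$ takes the value $\sum_ju_jg_S(\alpha_j)$ at $\sum_ju_j\mathbf 1_{A_j}$ whenever $u\ge0$. Define

$$x(u)=\sum_j\frac{u_j}{\sqrt{\alpha_j}-\alpha_j}\mathbf 1_{A_j},\qquad x_S=x(\mathbf 1_S).$$

Then $\rho_S(x_S)=\mathbb E(x_S)+l$, whereas $\rho_{S'}(x_S)\le\mathbb E(x_S)+\theta l$ for $S'\ne S$.

Each non-empty $\mathcal T\subset\mathcal S$ defines the risk measure $\max_{S\in\mathcal T}\rho_S$. Suppose that all of them have $D$-linearizations $\tilde\rho_{\mathcal T}$ of size at most $r$, and put

$$P_{\mathcal T}=\{(u,\tau)\in\mathbb R^{m+1};\ \tilde\rho_{\mathcal T}(x(u))\le\tau\}.$$

Since $D\theta<1$, the point $z_S=(\mathbf 1_S,\mathbb E(x_S)+D\theta l)$ belongs to $P_{\mathcal T}$ if and only if $S\notin\mathcal T$. These polyhedra therefore cut out $2^N-1$ different subsets of the $N$ points $z_S$.

Each $P_{\mathcal T}$ has full dimension, so its equations can be solved for auxiliary variables. After discarding linearly dependent auxiliary columns and padding with zeros,

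$$P_{\mathcal T}=\{z;\ Mz+Bw\le b\text{ for some }w\in\mathbb R^r\},$$

with $r$ rows. The data $(M,B,b)$ have $r(r+m+2)$ entries.

The system $Bw\le b-Mz_S$ is feasible if and only if one of its basic solutions is feasible. By Cramer's rule, this is determined by the signs of the minors of $[B\mid b-Mz_S]$. There are at most $2^{2r+1}$ minors for each $S$, and they are polynomials of degree at most $r$ in the data. Warren's theorem gives

$$2^N-1\le\big(8er\,2^{2r+1}N\big)^{r(r+m+2)}.$$

As $\log N\le m$, it follows that $N=O((r+m)^3)$. □

**Theorem 5.** *(a) There are $c,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$ equally likely scenarios, some risk measure has no $(1+\varepsilon)$-linearization of size less than $n^{c/\sqrt\varepsilon}$.*

*(b) For every $D\ge1$ there is $c_D>0$ with the following property. For all large $n$, there are probabilities with $p_*\ge e^{-n/c_D}$ and a risk measure that has no $D$-linearization of size less than $e^{c_Dn}$.*

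**Proof.** (a) Assume $\varepsilon_0\le1/36$. In Lemma 4, take

$$\delta=6\sqrt\varepsilon,\qquad q=4,\qquad l=\Big\lfloor\frac{\log n}{48\delta}\Big\rfloor,\qquad\alpha_j=\frac1n\Big\lceil\sqrt n\,e^{3\delta(j-1)}\Big\rceil.$$

Rounding up multiplies by at most $1+n^{-1/2}\le e^\delta$. Hence $\alpha_{j+1}\ge e^{2\delta}\alpha_j$ and $e^\delta\alpha_m\le n^{-1/2}e^{3\delta m}\le n^{-1/4}$.

Since $\delta\le1$, one has $1/\cosh(\delta/2)\le1-\delta^2/9$. Thus $\theta\le1-2\varepsilon$ and $(1+\varepsilon)\theta<1$. If $\varepsilon_0$ is small enough, then $l$ is large and the bound in Lemma 4 exceeds $e^{l/50}$. This is at least $n^{c/\sqrt\varepsilon}$ for an absolute $c>0$.

(b) Fix $q$ and $\delta$ so large that $D\theta<1$. Choose the probabilities so that $A_j=\{1,\dots,j\}$ has probability $e^{-2\delta(n-j)}$ for $1\le j\le n$. Apply Lemma 4 with $l=\lfloor(n-1)/q\rfloor$. □

**Remark 2.** Theorems 4 and 5(a) match Corollary 1(a) and Theorem 3(c), respectively. Theorem 5(a) also shows that the factor 4 in Theorem 3(b) cannot be replaced with a number arbitrarily close to one. By Theorem 5(b), some restriction on the probabilities is necessary there, whatever the factor.

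## 6. Illustrative Example

So far, only the first bound in (8) has been used. The second one leads to exact linearizations outside the usual bidual scheme.

**Definition 2.** *A risk measure has a finite bidual representation if there are $k\ge1$ and a convex set $\mathcal K\subset\mathbb R^{2k+2}$ such that*

$$\rho(x)=\inf\big\{\tau;\ (\tau,\mathbb E(x),\lambda,s)\in\mathcal K,\ \ s_i\ge\mathbb E(x-\lambda_i)^+\ \ (1\le i\le k)\big\}$$

*for every loss $x$ on a finite space of equally likely scenarios.*

CVaR and expectiles have such a representation with $k=1$, and their finite mixtures and maxima have one as well. It is a dimension-free description in the spirit of Levin and Chandrasekaran (2023). Notice that $\mathcal K$ need not be polyhedral.

Put $\alpha_j=9^{-j}$ for $j\ge1$, and consider

$$\rho_0=\frac12\max\Big\{CVaR_1+CVaR_{1/2},\ \sup_{j\ge1}\big[(1-\alpha_j)CVaR_1+3\alpha_jCVaR_{1-\alpha_j}+(1-2\alpha_j)\mathbb E\big]\Big\}.$$

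This is a risk measure, since it has the form (4).

**Theorem 6.** *(a) $\rho_0$ has an exact linearization of size $O(n)$ for equal probabilities, and of size $O(n+\log^6(2/p_*))$ in general.*

*(b) $\rho_0$ has no finite bidual representation.*

**Proof.** Write $P=\max_ix_i-\mathbb E(x)$ and $Q=2F_x(1/2)$. Then

$$2\big(\rho_0(x)-\mathbb E(x)\big)=\max\Big\{P+Q,\ \sup_j\big[(1-\alpha_j)P+3F_x(\alpha_j)\big]\Big\}.\tag{9}$$

(a) If $\alpha_j\le p_*$, the $j$-th term equals $(1+2\alpha_j)P$. Hence only the indices up to the first such $j$ matter, and there are $O(\log(2/p_*))$ of them.

Introduce variables $P'\ge P$ and $Q'\ge Q$, which takes $O(n)$ inequalities by (1). Take the system of Theorem 1 with $\varepsilon=1/3$, and impose

$$2(\tau-\mathbb E(x))\ge P'+Q',\qquad2(\tau-\mathbb E(x))\ge(1-\alpha_j)P'+3\Phi_{\alpha_j}$$

for the relevant $j$. Every solution satisfies $\tau\ge\rho_0(x)$.

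Let us show that $\tau=\rho_0(x)$ is feasible, with $P'=P$ and $Q'=Q$. This is clear for constant $x$, so suppose that $P,Q>0$. The open interval $(Q/(3P),3Q/P)$ contains at most one $\alpha_j$. If there is one, choose $\lambda$ in Theorem 1(b) so that $\Phi_{\alpha_j}=F_x(\alpha_j)$, and its constraint holds by (9). Otherwise, choose any $\lambda$.

For every other $j$, the numbers $\alpha_jP$ and $Q$ differ by a factor of at least 3. Moreover, $F_x(\alpha_j)\le\alpha_jP$, and $F_x(\alpha_j)\le Q$ by (3). Therefore,

$$3\Phi_{\alpha_j}\le4\min\{\alpha_jP,Q\}\le\alpha_jP+Q,$$

so the $j$-th constraint follows from the first one.

(b) Suppose that $k$ and $\mathcal K$ exist. Let $\chi_a$ denote the indicator of an event of probability $a$, the events being nested. Then $L_{\chi_a}(u)=\min\{u,a\}$.

For $a=3\cdot9^{-h}$, $h\ge1$, one has $P+Q=1$, and the $j$-th term in (9) equals

$$1-a-\alpha_j-2a\alpha_j+3\min\{a,\alpha_j\}\le1.$$

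Thus $\rho_0(\chi_a)=1/2+a$. For each such $a$, choose a feasible point $(\tau^a,a,\lambda^a,s^a)\in\mathcal K$ with $\tau^a\le1/2+1.1a$.

By (1), the line $\ell_i^a(u)=\lambda_i^au+s_i^a$ lies above $\min\{u,a\}$ on $[0,1]$. Let $\theta_i^a$ be the point of $[0,1]$ nearest to $\lambda_i^a$. Then

$$\ell_i^a(u)\ge a+\theta_i^a(u-a),\qquad0\le u\le1.\tag{10}$$

Indeed, use $\ell_i^a(a)\ge a$ if $0\le\lambda_i^a\le1$, use $\ell_i^a(0)\ge0$ if $\lambda_i^a>1$, and use $\ell_i^a(1)\ge a$ if $\lambda_i^a<0$.

Since $[0,1]^k$ is compact, there are two such values $b<a$ with $|\theta_i^a-\theta_i^b|\le0.1$ for all $i$. Take $\alpha=\alpha_j\in(b,a)$, and write $\alpha=wa+(1-w)b$. Define

$$\bar x=w\chi_a+(1-w)\chi_b,\qquad x=0.9\chi_\alpha+0.1\bar x,\qquad\ell_i=w\ell_i^a+(1-w)\ell_i^b.$$

All the probabilities are rational, so $x$ can be realized on equally likely scenarios. For $b\le u\le a$, (10) gives

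$$\begin{aligned}\ell_i(u)-L_{\bar x}(u)&\ge(1-\theta_i^a)\,w(a-u)+\theta_i^b\,(1-w)(u-b)\\&\ge0.9\min\{w(a-u),(1-w)(u-b)\}\\&=0.9\big(\min\{u,\alpha\}-L_{\bar x}(u)\big).\end{aligned}$$

Outside $[b,a]$, one has $\ell_i\ge L_{\bar x}=L_x$. Hence $\ell_i\ge L_x$ on $[0,1]$ for every $i$. By (1) and the convexity of $\mathcal K$, the convex combination of the two chosen points is feasible for $x$. Consequently, $\rho_0(x)\le1/2+1.1\alpha$.

However, $x$ has mean $\alpha$ and maximum 1, and $F_x(\alpha)\ge0.9\alpha(1-\alpha)$. Since $\alpha\le1/9$, (9) yields

$$\rho_0(x)\ge\alpha+\frac{(1-\alpha)^2+2.7\alpha(1-\alpha)}2\ge\frac12+1.25\alpha,$$

which is a contradiction. □

## 7. Discussion and Conclusions

### 7.1. Discussion

In a classical bidual representation, each threshold is compared with each scenario. In the hierarchical one, the scenarios are compared within small blocks, and only short summaries pass to the next round. This is why the number of confidence levels no longer multiplies the number of scenarios. The summaries do not depend on the risk measure, so one copy serves all the objectives and constraints that concern the same loss.

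There are several limitations. The results concern the size of the formulations, and no computational advantage is claimed. The constants are large, particularly those of the sorting networks, and the approximating functional need not be law invariant. The risk measures in Theorem 5 are obtained by counting and may depend on $n$ and on the accuracy.

Two questions remain open. The first is the best universal factor attainable in linear size with equal probabilities, which lies in $(1,4]$. The second is the characterization of the risk measures with exact linearizations of linear size. Theorem 6 shows that finite bidual representability is not the answer.

### 7.2. Conclusions

With equally likely scenarios, every law-invariant coherent risk measure can be linearized at the same order of cost as CVaR and expectiles, up to any fixed factor greater than 4 in its risk loading. For a small relative error $\varepsilon$ and $n\ge1/\varepsilon$, the worst-case cost is $\Theta(n\log(1/\varepsilon))$ for spectral risk measures and $n^{\Theta(1/\sqrt\varepsilon)}$ for the whole class.

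## Notes

1. Balbás et al. (2023) work with random gains. Their gain $y$ corresponds to $-x$, and their $\mu^*$ corresponds to $\alpha$.
2. This is the usual convention for extended formulations. Equations and superfluous auxiliary variables can be eliminated (Kaibel 2011).
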